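# On a chord-map proof of convergence for a parameterized multi-step Newton method

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-step Newton method; Frozen derivative; Chord map; Local convergence; Semilocal convergence

**Abstract.** Amat, Argyros, Busquier, Hernández-Verón and Yañez state a local and a semilocal convergence theorem for a multi-step Newton method with parameter $\theta$, in Banach spaces and under generalized Lipschitz conditions on the derivative. By writing each iteration in terms of a single chord map, we give a short proof of their local theorem with the same hypotheses and radius, after correcting a misprinted index range. Their semilocal theorem is false as stated, and we give a scalar counterexample with $\theta=1$. The chord argument proves its conclusion for every $\theta\ne0$ once two of its numerical conditions are replaced. For $\theta=1$ it suffices to add one inequality, whose constant cannot be increased.

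## 1. Introduction and review

When Newton's method is applied to a discretized differential or integral equation, much of the cost lies in forming and factorizing the Jacobian. It is therefore natural to use one factorization for several steps, as in the methods of Traub [1] and Shamanskii [2]. Ahmad, Tohidi and Carrasco [3] proposed the following version with a parameter.

Let $B_1,B_2$ be Banach spaces, let $\Omega\subset B_1$ be convex, and let $F:\Omega\to B_2$ be continuously Fréchet differentiable. Fix an integer $m\ge2$ and a scalar $\theta\ne0$, which may be complex if the spaces are. Given $x=x_n$, compute

$$
\text{Base part}\rightarrow
\begin{cases}
\phi=F'(x)^{-1}F(x),\qquad v=x-\phi/\theta,\\
y_1=x-(1+\theta-\theta^2)\phi,\\
y_2=y_1-\theta^2F'(x)^{-1}F(v),
\end{cases}\tag{1}
$$

$$
\text{Multi-step part}\rightarrow\quad y_{j+1}=y_j-F'(x)^{-1}F(y_j),\qquad 2\le j<m,\tag{2}
$$

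and set $x_{n+1}=y_m$.

Newton methods with a frozen derivative are analysed in Banach spaces in [4–6]. For the method (1)–(2), Amat et al. [7] state a local theorem and a semilocal theorem. Their local proof estimates $y_1$, $v$, $y_2$, $y_3$ and the general $y_j$ in turn, bounding the size of each correction. We know of no other proof of that theorem.

We use instead the *chord map* at $x$,

$$G(y)=y-F'(x)^{-1}F(y),$$

whose fixed points are the zeros of $F$. Substituting $G(x)=x-\phi$ and $G(v)=x-\phi/\theta-F'(x)^{-1}F(v)$ shows that the method is

$$
v=\Big(1-\frac1\theta\Big)x+\frac1\theta G(x),\qquad
y_2=(1-\theta^2)G(x)+\theta^2G(v),\qquad
y_{j+1}=G(y_j).\tag{3}
$$

The vector $y_1$ has disappeared, and only applications of $G$ and affine combinations remain. The map $G$ is controlled by the mean value formula

$$
G(y)-G(z)=F'(x)^{-1}\int_0^1\big[F'(x)-F'(z+\tau(y-z))\big](y-z)\,d\tau,\qquad y,z\in\Omega.\tag{4}
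$$

The chord map and (4) are classical [8]. The base part, with parameter $1/\theta$, has the form of the iterations that Ezquerro and Hernández [9] derived from Chebyshev's method, and (3) rearranges the cancellation behind their construction. Our local bounds for $G(x)$ and $v$, and the estimates used for uniqueness, are standard and also appear in [7].

Besides (3) and (4), we use only the contraction principle and the Banach lemma: if $\|A^{-1}\|\le a$ and $a\|\tilde A-A\|\le w<1$, then $\tilde A$ is invertible and $\|\tilde A^{-1}\|\le a/(1-w)$.

Section 2 proves the local theorem [7, Theorem 1] in full. The semilocal theorem [7, Theorem 2] cannot be proved as stated, because it is false. Section 3 proves its conclusion under different numerical conditions. Section 4 gives the counterexample and, for $\theta=1$, the missing inequality.

Throughout, $B(z,r)$ and $\bar B(z,r)$ denote open and closed balls. For a scalar function $g$ we write

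$$\bar g(t)=\int_0^1g(\tau t)\,d\tau .$$

## 2. Local convergence analysis

We first recall the scalar functions of [7]. Let $\lambda_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\lambda_0(0)=0$, and suppose that $\lambda_0(t)=1$ has a smallest positive solution $\rho_0$. Let $\lambda,\mu:[0,\rho_0)\to[0,\infty)$ be continuous and nondecreasing with $\lambda(0)=0$. Define the following nondecreasing functions of $t$:

$$\beta=\frac1{1-\lambda_0(t)},\qquad N=\beta\bar\lambda(t),$$

$$h_0=N+\Big|1-\frac1\theta\Big|\beta\bar\mu(t),\qquad h_1=N+|\theta(1-\theta)|\,\beta\bar\mu(t),$$

$$h_2=h_1+|\theta|^2\beta\,\bar\mu(h_0t)\,h_0,\qquad h_j=(1+\beta\bar\mu(t))^{j-2}h_2\quad(2\le j\le m).$$

Suppose that

$$|1-\theta|\,\mu(0)<|\theta|,\qquad (1+\mu(0))^{m-1}\mu(0)\,|\theta(1-\theta)|<1.\tag{5}$$

These inequalities say that $h_0(0)<1$ and $h_m(0)<1$. Let $\rho$ be the first point of $(0,\rho_0)$ at which one of $h_0,\dots,h_m$ equals $1$ (see Remark 1). Since $h_1\le\dots\le h_m$, all the $h_j$ are less than $1$ on $[0,\rho)$.

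The hypotheses of [7] are the following.

- $(a_1)$ There is $p\in\Omega$ such that $F(p)=0$ and $F'(p)$ has a bounded inverse.
- $(a_2)$ $\|F'(p)^{-1}(F'(x)-F'(p))\|\le\lambda_0(\|x-p\|)$ for $x\in\Omega$.
- $(a_3)$ For $x,y\in\Omega\cap B(p,\rho_0)$ with $\|x-y\|<\rho_0$,
$$\|F'(p)^{-1}(F'(x)-F'(y))\|\le\lambda(\|x-y\|),\qquad \|F'(p)^{-1}F'(x)\|\le\mu(\|x-p\|).$$
- $(a_4)$ The inequalities (5) hold, $\rho$ exists, and $\bar B(p,\rho)\subset\Omega$.
- $(a_5)$ $\bar\lambda_0(\rho^*)<1$ for some $\rho^*\ge\rho$.

**Theorem 1** ([7, Theorem 1]). *Assume $(a_1)$–$(a_5)$. For every $x_0\in B(p,\rho)$, the iterates $x_n$ are well defined, remain in $B(p,\rho)$ and converge to $p$. Moreover, $p$ is the only zero of $F$ in $\Omega\cap\bar B(p,\rho^*)$.*

**Proof.** Replacing $F$ by $F'(p)^{-1}F(p+\cdot)$ only translates the iterates, so assume $p=0$ and $F'(0)=I$. Then $\mu\ge1$ by $(a_3)$, and (5) gives $|1-\theta|^2\le|\theta(1-\theta)|<1$. Hence

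$$|1-\theta^2|\le|1-\theta|+|\theta(1-\theta)|\le1+|\theta(1-\theta)|.\tag{6}$$

Let $t=\|x\|<\rho$, and evaluate all scalar functions at $t$. Then $N\le h_0<1$, and $\|F'(x)^{-1}\|\le\beta$ by the Banach lemma. For $\|y\|\le t$ and $0\le\tau\le1$,

$$\|F'(x)-F'(\tau x)\|\le\lambda((1-\tau)t),\qquad \|F'(x)-F'(\tau y)\|\le\lambda_0(t)+\lambda(\tau t).$$

So (4) with $z=0$ yields

$$\|G(x)\|\le Nt,\qquad \|G(y)\|\le q\|y\|,\qquad\text{where } q=\beta\lambda_0+N=\beta-1+N<\beta.\tag{7}$$

Since $v=G(x)+(1-1/\theta)\phi$ and $\|\phi\|\le\beta\bar\mu(t)t$, we have $\|v\|\le h_0t\le t$. Now (3), (7) and (6) give

$$\|y_2\|\le\big(|1-\theta^2|N+|\theta|^2qh_0\big)t\le\big(h_1+|\theta|^2\beta h_0\big)t\le h_2t.$$

By (7) and induction, $\|y_j\|\le\beta^{j-2}h_2t\le h_jt\le t$ for $2\le j\le m$. As $h_m$ is nondecreasing, all iterates are defined and $\|x_n\|\le h_m(\|x_0\|)^n\|x_0\|\to0$.

Finally, a zero $y\in\Omega\cap\bar B(0,\rho^*)$ is fixed by the chord map at $0$. Formula (4) with $x=z=0$ gives $\|y\|\le\bar\lambda_0(\rho^*)\|y\|$, so $y=0$. $\square$

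**Remark 1.** In the definition of $\rho$ in [7, (14)], the index is printed as ending at $m-2$. The proof there uses $h_m<1$, in [7, (33)], so the index must end at $m$, as above.

The literal reading would be false. Take $F(x)=x^2-1$ on $\mathbb R$, with $p=1$, $\theta=1$, $m=2$, $\lambda_0(t)=\lambda(t)=t$ and $\mu(t)=1+t$. The printed range gives the radius $2/3$. But $x_0=1/\sqrt5$ lies within that radius, and it gives $y_1=3/\sqrt5$ and $x_1=x_0$.

**Remark 2.** The proof shows that one iteration multiplies the error by at most $q^{m-2}(|1-\theta^2|N+|\theta|^2qh_0)$. This tends to $0$ with $t$, so the convergence in Theorem 1 is superlinear. The factor $h_m$ obtained in [7] tends to $0$ only when $\theta=1$.

## 3. Semilocal convergence analysis

We again begin with the scalar data. Let $a_0>0$ and $\eta\ge0$. Let $\Psi_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\Psi_0(0)=0$, and suppose that $a_0\Psi_0(t)=1$ has a smallest positive solution $r_0$. Let $\Psi:[0,r_0)\to[0,\infty)$ be continuous and nondecreasing with $\Psi(0)=0$. For a number $r\in(0,r_0)$, define

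$$\omega=a_0\min\{\Psi_0(r),\Psi(r)\}<1,\qquad \alpha=\frac{a_0}{1-\omega},\qquad q=\alpha\Psi(r),$$

$$s=\frac{|1-\theta|+q}{|\theta|},\qquad \gamma=q\big(|1-\theta^2|+|\theta|^2s\big).$$

We use the following conditions.

- $(H_1)$ $x_0\in\Omega$, $F'(x_0)$ is invertible, $\|F'(x_0)^{-1}\|\le a_0$ and $\|F(x_0)\|\le\eta$.
- $(H_2)$ $\|F'(x)-F'(x_0)\|\le\Psi_0(\|x-x_0\|)$ for $x\in\Omega$.
- $(H_3)$ $\|F'(x)-F'(y)\|\le\Psi(\|x-y\|)$ for $x,y\in\Omega\cap B(x_0,r_0)$ with $\|x-y\|<r_0$.
- $(H_4)$ $q<1$ and $\gamma<1$.
- $(H_5)$ $a_0\eta\le|\theta|r$ and $(1+\gamma\max\{1,s\})\,\alpha\eta\le r$.
- $(H_6)$ $\bar B(x_0,r)\subset\Omega$.
- $(H_7)$ $a_0\int_0^1\Psi_0((1-\tau)r^*+\tau r)\,d\tau<1$ for some $r^*\ge r$.

Conditions $(H_4)$ and $(H_5)$ replace $(h_4)$ and $(h_5)$ of [7]. The others come from that paper, where $\|F(x_0)\|\le\eta$ is used without being stated. For fixed $a_0,\Psi_0,\Psi$ and any $\theta\neq0$, condition $(H_4)$ holds when $r$ is small, and $(H_5)$ then holds when $\eta$ is small.

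**Theorem 2.** *Assume $(H_1)$–$(H_7)$. The iterates $x_n$ are well defined, remain in $\bar B(x_0,r)$ and converge to a zero $p\in\bar B(x_0,r)$ of $F$, with*

$$\|x_n-p\|\le(q^{m-2}\gamma)^n\alpha\eta .$$

*Moreover, $p$ is the only zero of $F$ in $\Omega\cap\bar B(x_0,r^*)$.*

**Proof.** Put $D=\bar B(x_0,r)$ and $e=\alpha\eta\le r$. For $x\in D$ we have $a_0\|F'(x)-F'(x_0)\|\le\omega$, so $\|F'(x)^{-1}\|\le\alpha$. By (4), the chord map $G_0$ at $x_0$ is $\omega$-Lipschitz on $D$. It maps $\bar B(x_0,e)$ into itself, because $a_0\eta+\omega e=e$. The contraction principle gives a zero $p$ with $\|p-x_0\|\le e$.

Suppose that $x=x_0$ or $\|x-p\|\le\gamma e$. In both cases $p$ is within distance $e$ of $x$ and of $x_0$. By $(H_5)$, the convex set $C=D\cap\bar B(x,r)$ therefore contains $x$ and the ball $\bar B(p,\gamma\max\{1,s\}e)$. By (4), the chord map at $x$ satisfies

$$\|G(y)-p\|\le q\|y-p\|,\qquad y\in C.$$

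Thus $\|v-p\|\le s\|x-p\|$ by (3). If $\|x-p\|\le\gamma e$, this puts $v$ in $C$. If $x=x_0$, then $v\in C$ because $\|v-x_0\|\le a_0\eta/|\theta|\le r$. Using (3) again, we obtain successively

$$\|y_j-p\|\le q^{j-2}\gamma\|x-p\|\le\gamma e\quad\text{and}\quad y_j\in C,\qquad 2\le j\le m.$$

Induction on $n$ proves the convergence assertions.

If $z\in\Omega\cap\bar B(x_0,r^*)$ is a zero, then $p-z=G_0(p)-G_0(z)$. By (4) and $(H_2)$,

$$\|p-z\|\le a_0\int_0^1\Psi_0((1-\tau)r^*+\tau r)\,d\tau\,\|p-z\|,$$

so $z=p$ by $(H_7)$. $\square$

## 4. Optimal correction of the original conditions for $\theta=1$

This section shows that the hypotheses of [7, Theorem 2] have to be changed. It is not needed for the proofs above.

For $\theta=1$, the parameters of [7] are the following functions of $t$:

$$a_0^1=a_0+a_0\eta\big(1+\bar\Psi_0(a_0\eta)\big),\qquad a_1=\frac{a_0}{1-a_0\Psi(t)},$$

$$a=a_0\max\Big\{a_0^1,\ a_0^1\int_0^1\Psi_0(a_0\eta+\tau a_0a_0^1\eta)\,d\tau,\ \int_0^1\Psi_0(t+\tau\eta)\,d\tau\Big\},$$

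$$b_0=a_1a^{m-1}\int_0^1\Psi_0(t+\tau a^{m-1}\eta)\,d\tau,\qquad b_1=b_0\bar\Psi(b_0\eta),$$

$$b=\max\Big\{b_1,\ a_1b_1,\ \Big(\int_0^1\Psi(t+\tau\eta)\,d\tau+b_1\Big)^{1/2}\Big\}.$$

The symbol $b_0$ is defined twice in [7], the other definition being $b_0=\bar\Psi_0(a_0\eta)$. Everything below holds with either one.

By the *original conditions* we mean $(H_1)$–$(H_3)$, $(H_6)$, $(H_7)$, a bound $\|F'(x)\|\le\Psi_1(\|x-x_0\|)$ on $\Omega\cap B(x_0,r_0)$ with $\Psi_1$ continuous and increasing, and the following two conditions.

- $(h_4)$ The number $r$ is the smallest positive solution of
$$t=\Big(\frac a{1-a}+\frac b{1-b}+a_0+b_0\Big)\eta.\tag{8}$$
- $(h_5)$ At $t=r$ we have $a<1$, $b<1$ and
$$(a_0^1+1)a_0\eta<r,\qquad a_0\eta<r,\qquad\Big(\frac a{1-a}+a_0+a_1b_1\Big)\eta<r.$$

**Theorem 3.** *Let $\theta=1$.*

*(i) If the original conditions hold and $a_0\Psi(r)<1/2$, then the conclusions of Theorem 2 hold.*

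*(ii) Let $m=12$ and $0<\varepsilon\le1/10$. There are a smooth $F:\mathbb R\to\mathbb R$ and a point $x_0$ that satisfy the original conditions with $a_0\Psi(r)<1/2+\varepsilon$, but for which $x_1=x_2=\cdots$ and $F(x_1)\ne0$. In particular, [7, Theorem 2] is false.*

**Proof.** (i) Evaluate all parameters at $t=r$. From $a<1$ we get $a_0<1$, $r<r_0$ and $\omega\le a$. The added inequality gives $\omega<1/2$, hence $\alpha<2a_0<2$ and $q<1$. Since $s=q$ and $\gamma=q^2$, condition $(H_4)$ holds.

Also $\omega\le\Psi(r)\le b^2$, so $2q\le2b^2/(1-b^2)\le b/(1-b)$. Therefore

$$(1+\gamma)\alpha\le a_0+\frac{a_0\omega}{1-\omega}+2q\le a_0+\frac a{1-a}+\frac b{1-b}.$$

Now (8) gives $(H_5)$, and Theorem 2 applies.

(ii) *The function.* Set $a_0=4/5$ and $\eta=1/100$. Choose $z>0$ with $2z/\varepsilon\le a_0\eta/100$, and put

$$x_0=z+a_0\eta,\qquad\delta=\varepsilon^{m-1}z.$$

Start from the function $\max\{(1-\varepsilon)x,\ x-z\}$ and make two local changes.

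First, smooth the corner at $z/\varepsilon$ inside $(z,2z/\varepsilon)$, keeping the slope in $[1-\varepsilon,1]$. Second, inside $(0,2\delta)$, give the derivative a narrow smooth dip with minimum $(1-\varepsilon)/2$ at $\delta$. Compensate on each side of $\delta$ by a bump of height at most $\varepsilon$, so that the values of the function at $\delta$ and outside $(0,2\delta)$ are unchanged. This is possible when the dip is narrow enough.

The resulting smooth function $f$ satisfies $(1-\varepsilon)/2\le f'\le1$. Let $F=\frac54f$, so that $F(x_0)=\eta$ and $F'(x_0)=1/a_0$.

*The iterates.* For $\theta=1$, (3) says that $x_{n+1}=G^m(x_n)$, where $G$ is the chord map at $x_n$. The chord map at $x_0$ is $y\mapsto y-f(y)$, and it sends

$$x_0\mapsto z\mapsto\varepsilon z\mapsto\dots\mapsto\varepsilon^{m-1}z=\delta.$$

Hence $x_1=\delta$. The chord map at $\delta$ is $y\mapsto y-2f(y)/(1-\varepsilon)$, which exchanges $\delta$ and $-\delta$. As $m$ is even, $x_n=\delta$ for all $n\ge1$, although $F(\delta)=\frac54(1-\varepsilon)\delta\ne0$.

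*The conditions.* Let $L$ be a Lipschitz constant of $F'$, and put $\kappa=\frac58(1+\varepsilon)$ and $d=0.99\,a_0\eta$. The oscillation of $F'$ is at most $\kappa$, and $F'$ is constant on $[x_0-d,\infty)$. So the required derivative bounds hold with the strictly increasing functions

$$\Psi(t)=\varepsilon t+\min\{Lt,\kappa\},\qquad \Psi_0(t)=\varepsilon t+\min\{L\max\{t-d,0\},\kappa\},\qquad\Psi_1(t)=\tfrac54+t.$$

On $[0,11\eta]$ we have $\Psi_0\le\Psi<0.7$. Since $\Psi_0$ is unbounded, $r_0$ exists, and it exceeds $11\eta$. For $0\le t\le10\eta$ it follows that

$$a_0^1<0.82,\qquad 0<a<2/3,\qquad 0<a_1<2.$$

The two definitions of $b_0$ give, respectively, $b_0\le1.4\,(2/3)^{11}$ and $b_0\le\varepsilon a_0\eta+\kappa/100$. In either case

$$b_0<0.02,\qquad b_1<0.014,\qquad 0<b<0.85.$$

The right side of (8) is thus continuous, positive and less than $9\eta$ on $[0,10\eta]$. So (8) has a smallest positive solution $r$, and $r<10\eta$.

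The last three inequalities of $(h_5)$ follow from (8), because $a_0a_0^1\le a<a/(1-a)$ and $a_1b_1\le b<b/(1-b)$. Condition $(H_6)$ holds since $\Omega=\mathbb R$, and $(H_7)$ holds with $r^*=r$. Finally,

$$a_0\Psi(r)\le\frac{1+\varepsilon}2+0.08\,\varepsilon<\frac12+\varepsilon.\qquad\square$$
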